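\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[paper=a4paper,top=2.5cm,left=2.5cm,right=2.5cm,bottom=3cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\BSR}{\operatorname{BSR}}
\newcommand{\SSR}{\operatorname{SSR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Ent}{\operatorname{Ent}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{example}[Thm]{Example}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{The Maximum SOS Rank of Simple Biquadratic Forms Is $n^2/(\log n)^{1+o(1)}$}
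\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bipartite graph defines the simple biquadratic form $\sum x_i^2y_j^2$, with one term for each edge. Graphs without $C_4$-cycles give forms whose sum-of-squares (SOS) rank reaches the Zarankiewicz number, which has order $n^{3/2}$ in the $n\times n$ case. Larger ranks have so far been obtained from forms with cross terms, such as the forms of augmented bipartite graphs. This paper determines how far ordinary graphs can go. We prove that the maximum SOS rank of an $m\times n$ simple biquadratic form is $mn/(\log m)^{1+o(1)}$ whenever $\log m\le n\le m$, and that it is $O(mn/\log m)$ in this range. Thus simple forms exceed the Zarankiewicz number by a power of $n$ in the square case, and cross terms are worth only a further factor $(\log n)^{1+o(1)}$. The lower bound comes from a graph of density $1-o(1)$ on which no subgraph, with any positive weights, saves more than this factor. The proof uses quantum-proof randomness extractors. We also show that the maximum SOS rank of the multiquadratic form of a $d$-partite $d$-uniform hypergraph with parts of size $m$ is $m^d/(\log m)^{\Theta(1)}$.

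\medskip

\noindent\textbf{Keywords.} Biquadratic form, sum of squares, SOS rank, Zarankiewicz number, bipartite graph, hypergraph, Hurwitz--Radon identity, randomness extractor.

\medskip
\noindent\textbf{AMS subject classifications.} 14P10, 05C35, 11E25, 05C65, 15A69, 94A17.
\end{abstract}

\section{Introduction}

Write $[m]=\{1,\ldots,m\}$, and let $m\ge n\ge2$. The symbol $\log$ stands for the binary logarithm. An $m\times n$ {\bf biquadratic form} is a real polynomial
\[
P(\vx,\vy)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}x_ix_ky_jy_l .
\]
If $P$ is a sum of squares of real bilinear forms, the least number of squares in such a sum is its {\bf SOS rank} $\sos(P)$. The largest SOS rank that occurs is $\BSR(m,n)$. It is known that $\BSR(n,n)$ lies between $(1-1/\sqrt2+o(1))n^2$ and $(1/\sqrt2+o(1))n^2$; see \cite{BDZ26}.

A bipartite graph $G=([m],[n],E)$ defines the {\bf simple biquadratic form}
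\[
P_G(\vx,\vy)=\sum_{(i,j)\in E}x_i^2y_j^2 .
\]
We write $\SSR(m,n)$ for the maximum of $\sos(P_G)$ over all these graphs. Cui, Qi and Xu \cite{CQX26} showed that $\sos(P_G)=|E|$ when $G$ has no $C_4$-cycle. Hence
\begin{equation}\label{e:chain}
\BSR(m,n)\ge \SSR(m,n)\ge z(m,n),
\end{equation}
where the Zarankiewicz number $z(m,n)$ is the largest size of a $C_4$-free graph. One has $z(n,n)=\Theta(n^{3/2})$ \cite{KST54}. The second inequality in \eqref{e:chain} is an equality for $3\times3$ forms \cite{XCQ26a} and for $4\times 3$ forms \cite{XCQ26b}. In these cases, further edges do not help because of identities such as the following one.

\begin{example}\label{ex:C4}
The four terms of a $C_4$-cycle need only two squares:
\[
x_1^2y_1^2+x_1^2y_2^2+x_2^2y_1^2+x_2^2y_2^2=(x_1y_1+x_2y_2)^2+(x_1y_2-x_2y_1)^2 .
\]
\end{example}

To get past $z(m,n)$, Qi, Cui and Xu \cite{QCX26} kept the graph $C_4$-free and added 2-edges, which stand for squares $(x_iy_j+x_ky_l)^2$. This gives the augmented Zarankiewicz number $z_A(m,n)\le \BSR(m,n)$. They asked whether 2-edges change the order of growth, and they suggested an analogous theory for hypergraphs and multilinear forms. Lebedev \cite{Le26a} has since proved that $z_A(n,n)=(1/3+o(1))n^2$. For the second order Zarankiewicz number of L\"ofberg and Qi \cite{LQ26}, the corresponding density is $1/2$ \cite{Le26b}.

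These results compare 2-edges with $C_4$-free graphs. They leave open how much of the jump from $n^{3/2}$ to $n^2$ really requires 2-edges. A graph with many $C_4$-cycles has $\sos(P_G)<|E|$, but its SOS rank could still be far larger than $z(m,n)$. To our knowledge, no lower bound for $\SSR(n,n)$ of order larger than $n^{3/2}$, and no upper bound of order smaller than $n^2$, has been recorded. We prove that
\begin{equation}\label{e:main}
\SSR(m,n)=\frac{mn}{(\log m)^{1+o(1)}}\qquad(\log m\le n\le m,\ m\to\infty).
\end{equation}
So ordinary graphs account for the whole jump except for a factor $(\log n)^{1+o(1)}$, and that factor cannot be gained without cross terms or weights. We obtain a similar result for hypergraphs.

The upper bound in \eqref{e:main} is short. It combines identities of Hurwitz--Radon type \cite{Sh00} with Lupanov's partition of a graph into complete bipartite graphs \cite{Lu56}. The lower bound is the main work. It has to control all representations of a form whose graph is almost complete, and therefore full of the relations in Example~\ref{ex:C4}. We start from the coefficient vectors used in \cite{CQX26,QCX26}. If a cell $(i,j)$ is missing, then all vectors in row $i$ are orthogonal to all vectors in column $j$. If there are few squares, then the vector of a random edge, viewed as a quantum state, leaves its row and its column hard to guess. Extractors turn these two facts into a contradiction.

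Several ingredients come from the theory of pseudorandomness. The passage from an extractor to a graph follows Wigderson and Zuckerman \cite{WZ99}. We use Trevisan's extractor \cite{Tr01}, which De, Portmann, Vidick and Renner \cite{DPVR12} proved to be sound against quantum side information. To reach the exponent $1+o(1)$, we combine it with a lossless condenser of the kind introduced by Ta-Shma, Umans and Zuckerman \cite{TUZ07}, for which we prove the matrix estimate that we need. For other quantum-proof extractors with short seeds, see \cite{BT12,CW26}.

The paper is arranged as follows. Section~2 states the main theorems and translates them into statements about vectors. Section~3 proves the upper bounds. Section~4 relates extractors to SOS rank, and Section~5 constructs the condenser. Section~6 combines them to prove the lower bounds. Section~7 summarizes the results and lists open problems.

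\section{Simple SOS Rank and Orthogonal Systems}

We treat graphs and hypergraphs together. A reader interested only in biquadratic forms may take $d=2$ throughout.

Let $\vx^{(1)},\ldots,\vx^{(d)}$ be $d$ groups of $m$ variables. For a {\bf cell} $e=(e_1,\ldots,e_d)\in[m]^d$, put $x_e=x^{(1)}_{e_1}\cdots x^{(d)}_{e_d}$. A {\bf diagonal $d$-quadratic form} with {\bf support} $H\subseteq[m]^d$ is a form
\[
P=\sum_{e\in H}a_ex_e^2,\qquad a_e>0 .
\]
It is {\bf simple} if all $a_e=1$. Simple forms correspond to $d$-partite $d$-uniform hypergraphs. The SOS rank $\sos(P)$ counts squares of real $d$-linear forms, and $\SSR_d(m)$ is its maximum over simple forms. For a bipartite graph $G=([m],[m],E)$, let
\[
E^{(d)}=\{e\in[m]^d:\ (e_i,e_j)\in E\text{ for all }i<j\}.
\]
Thus $E^{(1)}=[m]$ and $E^{(2)}=E$. Finally, put
\[
\varphi(m)=2^{2(\log\log m)^{5/6}}\log m=(\log m)^{1+o(1)} .
\]

\begin{Thm}\label{thm:main}
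For all sufficiently large $m$ and all $2\le n\le m$,
\[
\max\Big\{m,\ \frac{mn}{2\varphi(m)}\Big\}\ \le\ \SSR(m,n)\ \le\ 6m\Big\lceil\frac{n}{\log m}\Big\rceil .
\]
\end{Thm}

\begin{Thm}\label{thm:hyper}
For each fixed $d\ge2$ and all sufficiently large $m$,
\[
\frac{m^d}{2\varphi(m)^{(d-1)^2}}\ \le\ \SSR_d(m)\ \le\ \frac{12\,m^d}{\log m}.
\]
\end{Thm}

Both lower bounds follow from a stronger statement, which covers all subgraphs and all weights at once.

\begin{Thm}\label{thm:hereditary}
Fix $d\ge2$. For all sufficiently large $m$ there is a bipartite graph $G=([m],[m],E)$ with $|E|\ge(1-1/\log\log m)m^2$ such that every diagonal $d$-quadratic form $P$ with support $H\subseteq E^{(d)}$ satisfies
\[
\sos(P)\ge\frac{|H|}{\varphi(m)^{(d-1)^2}} .
\]
\end{Thm}

We now isolate the information about an SOS representation that the proof uses.

\begin{Def}[$G$-System]\label{d:system}
Let $G=([m],[m],E)$. Two distinct cells $e,f\in E^{(d)}$ are {\bf separated} if $x_gx_h=x_ex_f$ with $g,h\in E^{(d)}$ implies $\{g,h\}=\{e,f\}$. A {\bf $G$-system of order $d$} in $\R^r$ is a family of unit vectors $(\vv_e)_{e\in H}$, with $\emptyset\ne H\subseteq E^{(d)}$, such that $\vv_e\cdot\vv_f=0$ whenever $e$ and $f$ are separated.
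\end{Def}

\begin{Lem}\label{lem:system}
The following statements hold.
\begin{enumerate}
\item[(a)] If a diagonal form with support $\emptyset\neq H\subseteq E^{(d)}$ is a sum of $r$ squares, then there is a $G$-system $(\vv_e)_{e\in H}$ in $\R^r$.
\item[(b)] A $G$-system of order $1$ is orthonormal. In a $G$-system of order $d\ge2$, every nonempty {\bf slice} $(\vv_e)_{e\in H,\,e_i=a}$ is a $G$-system of order $d-1$, once the $i$th coordinate is deleted from the indices.
\item[(c)] Let $d\ge2$ and $e,f\in E^{(d)}$. If $(f_i,e_{i+1})\notin E$ for all $i\in[d-1]$, then $e$ and $f$ are separated.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Let $\vw_e\in\R^r$ list the coefficients of $x_e$ in the $r$ multilinear forms, so that $P=\|\sum_e x_e\vw_e\|^2$. The coefficient of $x_e^2$ gives $\|\vw_e\|^2=a_e$ for $e\in H$, and $\vw_e=\mathbf 0$ for $e\notin H$. If $e,f\in H$ are separated, the coefficient of $x_ex_f$ gives $2\vw_e\cdot\vw_f=0$. Take $\vv_e=\vw_e/\sqrt{a_e}$.

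(b) For $d=1$, any two distinct cells are separated. For $d\ge2$, let a prime denote deletion of the $i$th coordinate, which maps $E^{(d)}$ into $E^{(d-1)}$. Suppose that $e_i=f_i=a$ and that $e',f'$ are separated. If $x_gx_h=x_ex_f$ with $g,h\in E^{(d)}$, then $g_i=h_i=a$ and $\{g',h'\}=\{e',f'\}$. So $e$ and $f$ are separated.

(c) We have $e\ne f$ because $(e_1,e_2)\in E$. Suppose that $x_gx_h=x_ex_f$ with $g,h\in E^{(d)}$. Then there is $I\subseteq[d]$ such that $(g_i,h_i)=(e_i,f_i)$ for $i\in I$ and $(g_i,h_i)=(f_i,e_i)$ for $i\notin I$. If $I$ contained exactly one of $i$ and $i+1$, then $(g_i,g_{i+1})$ or $(h_i,h_{i+1})$ would equal $(f_i,e_{i+1})\notin E$. Hence $I$ is empty or equal to $[d]$.
\end{proof}

A first consequence already shows that the Zarankiewicz number does not govern simple forms. The argument is Rosenfeld's bound for almost orthogonal vectors \cite{Ro91}.

\begin{Prop}\label{prop:K33}
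If $G$ contains no $K_{3,3}$, then $\sos(P_G)\ge|E|/2$.
\end{Prop}

\begin{proof}
Let $N=|E|$. Write the Gram matrix of the system in Lemma~\ref{lem:system}(a) as $I+M$, and let $r$ be its rank. The diagonal of $M$ is zero, and $M_{ef}\neq0$ only if $e$ and $f$ are opposite edges of a $C_4$-cycle. Three edges that are pairwise opposite span a $K_{3,3}$. Therefore $\tr M=\tr M^3=0$. The eigenvalue $-1$ of $M$ has multiplicity $N-r$. Each of the other $r$ eigenvalues $\xi$ exceeds $-1$ and so satisfies $\xi^3\ge3\xi-2$. Summing gives $N-r\ge3(N-r)-2r$, that is, $r\ge N/2$.
\end{proof}

Brown's $K_{3,3}$-free graphs \cite{Br66} now give $\SSR(n,n)=\Omega(n^{5/3})$. Proposition~\ref{prop:K33} is not needed below.

\section{The Upper Bound}

\begin{Thm}\label{thm:upper}
For $m\ge64$ and every $m\times n$ bipartite graph $G$, we have $\sos(P_G)\le6m\lceil n/\log m\rceil$.
\end{Thm}

\begin{proof}
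Let $b=\lfloor\frac12\log m\rfloor\ge\frac13\log m$. Consider the real Clifford algebra with $b$ anticommuting generators of square $1$. In its monomial basis, left multiplication by the generators gives signed permutation matrices $J_1,\ldots,J_b$ of size $2^b$. They are orthogonal involutions, hence symmetric, and they anticommute. Consequently
\begin{equation}\label{e:clifford}
(x_1^2+\cdots+x_{2^b}^2)(y_1^2+\cdots+y_b^2)=\Big\|\sum_{j=1}^by_jJ_j\vx\Big\|^2
\end{equation}
is a sum of $2^b$ squares.

Split the columns into $\lceil n/b\rceil$ groups of size at most $b$. Fix one group, and sort the rows into at most $2^b$ classes according to their neighborhoods in this group. A class of $u$ rows and its neighborhood form a complete bipartite graph. By \eqref{e:clifford}, its form is a sum of at most $2^b\lceil u/2^b\rceil\le u+2^b$ squares. Hence the group costs at most $m+4^b\le2m$ squares. Finally, $\lceil n/b\rceil\le3\lceil n/\log m\rceil$.
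\end{proof}

This is the upper bound of Theorem~\ref{thm:main}. For Theorem~\ref{thm:hyper}, regard $H\subseteq[m]^d$ as a bipartite graph with row set $[m]^{d-1}$ and column set $[m]$. Apply Theorem~\ref{thm:upper}, and replace each row variable by the corresponding monomial of degree $d-1$. This gives at most $6m^{d-1}\lceil m/\log m\rceil\le12m^d/\log m$ squares.

\section{Graphs That Avoid an Extractor}

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Frobenius and operator norms of a matrix. Expectations over finite sets are uniform.

Let $M$ be a real symmetric matrix indexed by a set $H$ of size $N$. A {\bf label} is any function $Z$ on $H$. We write $M_Z$ for the block diagonal matrix obtained from $M$ by setting $M_{ef}$ to zero whenever $Z(e)\ne Z(f)$. It is the average of $JMJ$ over the diagonal $\pm1$ matrices $J$ that are constant on the fibers of $Z$. In particular, $\|M_Z\|_1\le\|M\|_1$. If $M$ has eigenvalues $p_1,\ldots,p_N$, its {\bf excess} at level $\theta>0$ is
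\[
\ex_\theta(M)=\sum_i\max\Big\{p_i-\frac{\theta}{N},0\Big\}=\max_{0\preceq Q\preceq I}\tr\Big(Q\Big(M-\frac\theta NI\Big)\Big).
\]
This function of $M$ is convex and orthogonally invariant. Therefore
\begin{equation}\label{e:excess}
\ex_\theta(M_Z)\le\ex_\theta(M),\qquad \ex_\theta(M)\le\ex_\theta(M')+\|M-M'\|_1 ,
\end{equation}
where the second inequality follows from the maximum formula.

A {\bf density matrix} is a positive semidefinite matrix of trace $1$. The density matrix of a $G$-system with $N$ vectors is
\[
\rho=\frac1N(\vv_e\cdot\vv_f)_{e,f\in H}.
\]
We use the coordinate labels $X_i(e)=e_i$.

\begin{Def}[Extractor]\label{d:ext}
Let $t\ge K\ge2$ and $0<\varepsilon<1/2$. A finite family of maps $g_s:\{0,1\}^\lambda\to\Z_K$, $s\in\mathcal S$, is a {\bf $(K,t,\varepsilon)$-extractor} if the following holds. Let $B_z$, $z\in\{0,1\}^\lambda$, be positive semidefinite matrices of any common size with $\sum_z\tr B_z\le1$. Suppose that $B_z\preceq B$ for all $z$, for some matrix $B$ with $\tr B\le1/t$. Then
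\begin{equation}\label{e:ext}
\Ex_s\sum_{w\in\Z_K}\Big\|\sum_{z:\,g_s(z)=w}B_z-\frac1K\sum_zB_z\Big\|_1\le\varepsilon .
\end{equation}
\end{Def}

\begin{Thm}[{\cite[Corollary 5.4]{DPVR12}}]\label{thm:DPVR}
There is a constant $C\ge1$ with the following property. Let $\lambda,b\ge2$ be integers and $0<\varepsilon<1/2$. Put $K=2^b$ and $t=CK\varepsilon^{-5}$, and assume that $\log t\le\lambda$. Then there is a $(K,t,\varepsilon)$-extractor on $\{0,1\}^\lambda$ with
\[
\log|\mathcal S|\le C\log^2(\lambda/\varepsilon)\log b .
\]
\end{Thm}

\begin{remark}
In \cite{DPVR12}, the family $(B_z)$ has total trace $1$ and is called a state that is classical on $z$. The hypothesis on $B$ says that its conditional min-entropy is at least $\log t$, and \eqref{e:ext} is proved there with $t=O(K\varepsilon^{-4})$. The extra factor $1/\varepsilon$ allows any total trace $\nu\le1$. Indeed, \eqref{e:ext} is trivial if $\nu\le\varepsilon/2$, and otherwise one divides all the matrices by $\nu$.
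\end{remark}

\begin{Def}[Hash Scheme]\label{d:scheme}
A {\bf hash scheme} on $[m]$ consists of a finite family of maps $\psi_q:[m]\to\{0,1\}^\lambda$, $q\in\mathcal Q$, and a $(K,t,\varepsilon)$-extractor $(g_s)_{s\in\mathcal S}$ on $\{0,1\}^\lambda$. For $\omega=(q,s)$ in $\Omega=\mathcal Q\times\mathcal S$, we put $h_\omega=g_s\circ\psi_q$. The {\bf cost} of the scheme is $\mu=t/\varepsilon^2$. A graph $G=([m],[m],E)$ {\bf avoids} the scheme if there are shifts $a_\omega\in\Z_K$ such that
\[
h_\omega(i)\ne h_\omega(j)+a_\omega\qquad\text{for all }(i,j)\in E\text{ and }\omega\in\Omega .
\]
\end{Def}

The next theorem connects hash schemes with SOS rank. Part (a) bounds the dimension of a system. Part (b) bounds its large eigenvalues, and this is the form needed for induction.

\begin{Thm}\label{thm:avoid}
Suppose that $G$ avoids a hash scheme with the above parameters. Consider a $G$-system of order $d\ge2$ with $N$ vectors in $\R^r$ and density matrix $\rho$. Assume that
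\[
\Ex_q\,\ex_\theta\big(\rho_{\psi_q(X_i)}\big)\le\gamma\qquad\text{for all }i\in[d].
\]
\begin{enumerate}
\item[(a)] If $2d(\varepsilon+\gamma)\le1$, then $r>N/(\theta\mu^{d-1})$.
\item[(b)] We have $\ex_{\theta\mu^{2d-2}}(\rho)\le4d(\varepsilon+\gamma)$.
\end{enumerate}
\end{Thm}

\begin{proof}
Put
\[
L=K^{d-1},\qquad T=\theta tK^{d-2},\qquad T'=TL/\varepsilon^2,\qquad \delta=(d-1)(\varepsilon+2\gamma).
\]
Since $K\le t\le\mu$, we have $T\le\theta\mu^{d-1}$ and $T'\le\theta\mu^{2d-2}$. For $F\subseteq H$, let
\[
A[F]=\frac1N\sum_{e\in F}\vv_e\vv_e^\top,\qquad A=A[H].
\]
The matrix $A[F]$ has the same nonzero eigenvalues as the principal submatrix of $\rho$ indexed by $F$.

Choose $\omega_i=(q_i,s_i)\in\Omega$, $i\in[d-1]$, independently and uniformly. Define labels
\[
U_i(e)=h_{\omega_i}(e_i),\qquad U_i'(e)=h_{\omega_i}(e_{i+1})+a_{\omega_i}.
\]
For $0\le i\le d-1$ and $u\in\Z_K^i$, let $A_u=A[\{e:(U_1,\ldots,U_i)(e)=u\}]$. Define $A'_u$ in the same way from the labels $U'_i$.

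\medskip
\noindent\textbf{Step 1. Orthogonality.}
Suppose that $U_i(f)=U_i'(e)$ for all $i\in[d-1]$. Since $G$ avoids the scheme, $(f_i,e_{i+1})\notin E$ for all these $i$. By Lemma~\ref{lem:system}(c), $\vv_e\cdot\vv_f=0$. Hence
\begin{equation}\label{e:orth}
A_u\text{ and }A_u'\text{ have orthogonal ranges for every }u\in\Z_K^{d-1}.
\end{equation}

\noindent\textbf{Step 2. Equidistribution on small subspaces.}
Let $\Pi$ be a fixed orthogonal projection of $\R^r$ with $\rank\Pi\le N/T$. We claim that
\begin{equation}\label{e:equi}
\Ex\sum_{u\in\Z_K^{d-1}}\|\Pi(A_u-A/L)\Pi\|_1\le\delta,
\end{equation}
and that the same holds for $A'_u$.

Let $i\in[d-1]$. Fix $\omega_1,\ldots,\omega_{i-1}$ and $q_i$. This fixes the labels $Y=(U_1,\ldots,U_{i-1})$ and $Z=\psi_{q_i}(X_i)$. For $u\in\Z_K^{i-1}$ and $z\in\{0,1\}^\lambda$, let $C_{u,z}=A[\{e:Y(e)=u,\,Z(e)=z\}]$. Obtain $\widetilde C_{u,z}$ from $C_{u,z}$ by lowering every eigenvalue above $\theta/N$ to $\theta/N$. By \eqref{e:excess},
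\[
\sum_{u,z}\|C_{u,z}-\widetilde C_{u,z}\|_1=\ex_\theta(\rho_{(Y,Z)})\le\ex_\theta(\rho_Z).
\]
Now form the block diagonal matrices
\[
B_z=\bigoplus_{u\in\Z_K^{i-1}}\Pi\widetilde C_{u,z}\Pi,\qquad B=\frac{\theta}{N}\bigoplus_{u\in\Z_K^{i-1}}\Pi .
\]
They satisfy $0\preceq B_z\preceq B$, $\sum_z\tr B_z\le1$ and $\tr B\le\theta K^{d-2}/T=1/t$. So \eqref{e:ext} applies. Replacing $\widetilde C_{u,z}$ by $C_{u,z}$ changes its left side by at most $2\ex_\theta(\rho_Z)$. Moreover, $\sum_zC_{u,z}=A_u$, and the sum of the $C_{u,z}$ with $g_{s_i}(z)=w$ is $A_{(u,w)}$. Averaging over the choices that we fixed gives
\[
\Ex\sum_{u\in\Z_K^{i-1}}\sum_{w\in\Z_K}\|\Pi(A_{(u,w)}-A_u/K)\Pi\|_1\le\varepsilon+2\gamma .
\]
For $u\in\Z_K^{d-1}$ we have the telescoping identity
\[
A_u-A/L=\sum_{i=1}^{d-1}K^{-(d-1-i)}\big(A_{(u_1,\ldots,u_i)}-A_{(u_1,\ldots,u_{i-1})}/K\big).
\]
The triangle inequality now gives \eqref{e:equi}. The proof for $A'_u$ is the same with $X_{i+1}$ in place of $X_i$, since the shift $a_{\omega_i}$ only permutes the values $w$.

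\medskip
\noindent\textbf{Step 3. Proof of (a).}
Suppose that $r\le N/T$. Then Step~2 applies to $\Pi=I$. By \eqref{e:orth},
\[
2=\Ex\sum_{u\in\Z_K^{d-1}}(\tr A_u+\tr A_u')=\Ex\sum_{u\in\Z_K^{d-1}}\|A_u-A_u'\|_1\le2\delta .
\]
This is impossible, because $\delta<2d(\varepsilon+\gamma)\le1$.

\medskip
\noindent\textbf{Step 4. Proof of (b).}
Let $\Pi$ and $\Pi'$ be the spectral projections of $A$ for the eigenvalues above $T/N$ and above $T'/N$, respectively. Since $\tr A=1$, their ranks are at most $N/T$ and $N/T'$. Below, $u$ runs over $\Z_K^{d-1}$. From $0\preceq A_u\preceq A$ we get $\|A_u^{1/2}(I-\Pi)\|_\infty^2\le T/N$. Thus
\[
\|\Pi'A_u(I-\Pi)\|_1\le\|\Pi'\|_2\,\|A_u^{1/2}\|_2\,\|A_u^{1/2}(I-\Pi)\|_\infty
\le\sqrt{\frac{T}{T'}\tr A_u}=\varepsilon\sqrt{\frac{\tr A_u}{L}} .
\]
By Cauchy--Schwarz, these bounds sum to at most $\varepsilon$. Since $\Pi'=\Pi'\Pi$ and $\Pi'A(I-\Pi)=0$,
\[
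\Pi'(A_u-A/L)=\Pi'\,\Pi(A_u-A/L)\Pi+\Pi'A_u(I-\Pi).
\]
Together with \eqref{e:equi}, this yields
\begin{equation}\label{e:oneside}
\Ex\sum_u\|\Pi'(A_u-A/L)\|_1\le\delta+\varepsilon,
\end{equation}
and likewise for $A'_u$.

Let $Q_u$ be the orthogonal projection onto the range of $A_u$. Then $A_u(I-Q_u)=0$, and $A_u'Q_u=0$ by \eqref{e:orth}. Hence
\[
A/L=(A/L-A_u)(I-Q_u)+(A/L-A'_u)Q_u .
\]
Multiply on the left by $\Pi'$, take traces, sum over $u$, and use \eqref{e:oneside}. We obtain
\[
\ex_{T'}(\rho)\le\tr(\Pi'A)\le2(\delta+\varepsilon)\le4d(\varepsilon+\gamma).
\]
The excess is nonincreasing in the level, so (b) follows.
\end{proof}

\section{Shortening the Labels}

Avoiding a scheme removes up to a fraction $|\Omega|/K$ of the cells, and the cost of a scheme is at least $K$. To obtain a dense graph and cost $(\log m)^{1+o(1)}$, we therefore want only $(\log m)^{1+o(1)}$ hash functions. Theorem~\ref{thm:DPVR} uses too many of them on strings of length $\log m$. In this section we first shorten these strings, in a way that hardly changes $\rho_X$. The construction follows \cite{TUZ07} and uses the polynomial designs of Nisan and Wigderson \cite{NW94}.

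For density matrices $\sigma$ and $\tau$ of size $N$, let
\[
\Ent(\sigma)=-\tr(\sigma\ln\sigma),\qquad D(\sigma\|\tau)=\tr\big(\sigma(\ln\sigma-\ln\tau)\big).
\]
We always have $\Ent(\sigma)\le\ln N$, and we call $\ln N-\Ent(\sigma)$ the {\bf deficit} of $\sigma$. We need three standard facts. For every label $Z$,
\begin{align}
D(\sigma\|\sigma_Z)&=\Ent(\sigma_Z)-\Ent(\sigma),\label{e:D1}\\
D(\sigma_Z\|\tau_Z)&\le D(\sigma\|\tau),\label{e:D2}\\
D(\sigma\|\tau)&\ge\|\sigma^{1/2}-\tau^{1/2}\|_2^2 .\label{e:D3}
\end{align}
Identity \eqref{e:D1} holds because the range of $\sigma$ lies in that of $\sigma_Z$ and $\ln\sigma_Z$ is block diagonal. Inequality \eqref{e:D2} is a case of the monotonicity of relative entropy under completely positive trace-preserving maps \cite{Li75}. For \eqref{e:D3}, expand both sides in eigenbases of $\sigma$ and $\tau$, and use the scalar inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$.

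Given a density matrix $\rho$ and labels $Y,Z$, put
\[
\eta(Y\mid Z)=\Ent(\rho_{(Y,Z)})-\Ent(\rho_Z)=D(\rho_Z\|\rho_{(Y,Z)}).
\]
Applying \eqref{e:D2} with the label $Z'$ shows that
\begin{equation}\label{e:mono}
\eta(Y\mid Z')\le\eta(Y\mid Z)\qquad\text{if $Z$ is a function of $Z'$.}
\end{equation}

\begin{Lem}\label{lem:step}
Let $c>45$ be a prime and let $\lambda\ge2^{c^2}$ be an integer. Put $\lambda'=\lfloor2^{48}c^{90}2^{-c}\lambda\rfloor$. There are maps $\chi_s:\{0,1\}^\lambda\to\{0,1\}^{\lambda'}$, $s\in\{0,1\}^c$, such that
\[
\Ex_s\|\rho_{\chi_s(X)}-\rho_X\|_1\le8\sqrt{\kappa/c^{45}}
\]
for every density matrix $\rho$ of deficit at most $\kappa$ and every label $X$ with values in $\{0,1\}^\lambda$.
\end{Lem}

\begin{proof}
\textbf{Step 1. Construction.}
Let $R=\lceil\log(8\lambda)\rceil$, so that $8\lambda\le2^R\le16\lambda$. Among binary words of length $2^R$, a Hamming ball of radius $2^R/4$ has at most $2^{(7/8)2^R}$ elements. Choosing greedily, we can therefore assign to each $x\in\{0,1\}^\lambda$ a binary word $(\mathcal C_p(x))_{p\in\{0,1\}^R}$ so that any two of these words differ in at least a quarter of the positions $p$.

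Identify $c^2$ of the elements of $[R+c]$ with $\mathbb F_c^2$. Let $T_1,\ldots,T_M\subseteq[R+c]$, where $M=c^{45}$, be the graphs of the polynomials of degree at most $44$ over $\mathbb F_c$. Then $|T_j|=c$, and $|T_i\cap T_j|\le44$ for $i\ne j$. For $\alpha\in\{0,1\}^{R+c}$, let $s_j(\alpha)\in\{0,1\}^c$ be the substring on $T_j$, and let $p_j(\alpha)\in\{0,1\}^R$ be the substring on the complement of $T_j$. Both are read in increasing order of the coordinates. Define
\[
V_s=\{p_i(\alpha):\ \alpha\in\{0,1\}^{R+c},\ i,j\in[M],\ i\ne j,\ s_j(\alpha)=s\}.
\]
For given $i\neq j$, the condition $s_j(\alpha)=s$ fixes at least $c-44$ coordinates of $p_i(\alpha)$. Hence $|V_s|\le M^22^{R-c+44}$, and so $|V_s|\le\lambda'$. Let $\chi_s(x)$ be the string $(\mathcal C_p(x))_{p\in V_s}$, padded with zeros.

\medskip
\noindent\textbf{Step 2. A further random bit adds little entropy.}
Write $Y_p=\mathcal C_p(X)$ and $Z_s=\chi_s(X)$. For every $\alpha$,
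\[
\sum_{j=1}^M\eta\big(Y_{p_j(\alpha)}\mid Y_{p_1(\alpha)},\ldots,Y_{p_{j-1}(\alpha)}\big)
=\Ent\big(\rho_{(Y_{p_1(\alpha)},\ldots,Y_{p_M(\alpha)})}\big)-\Ent(\rho)\le\kappa .
\]
So there is a $j$ for which the $j$th summand has average at most $\kappa/M$ over $\alpha$. The labels $Y_{p_i(\alpha)}$ with $i<j$ are functions of $Z_{s_j(\alpha)}$. Also, $s_j(\alpha)$ and $p_j(\alpha)$ are independent and uniform. By \eqref{e:mono},
\begin{equation}\label{e:bit}
\Ex_s\Ex_p\,\eta(Y_p\mid Z_s)\le\kappa/M .
\end{equation}

\noindent\textbf{Step 3. From one bit to the whole label.}
Fix $s$, and put $\sigma=\rho_{Z_s}$ and $W=\sigma^{1/2}$. The square root of $\sigma_{Y_p}$ is block diagonal with respect to $Y_p$. So \eqref{e:D3} gives
\[
\eta(Y_p\mid Z_s)=D(\sigma\|\sigma_{Y_p})\ge\sum_{e,f:\ Y_p(e)\ne Y_p(f)}W_{ef}^2 .
\]
If $X(e)\ne X(f)$, then $Y_p(e)\ne Y_p(f)$ for at least a quarter of all $p$. Therefore
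\begin{equation}\label{e:code}
\Ex_p\,\eta(Y_p\mid Z_s)\ge\tfrac14\|W-W_X\|_2^2 .
\end{equation}
We have $\sigma-(W_X)^2=W(W-W_X)+(W-W_X)W_X$ and $\|W_X\|_2\le\|W\|_2=1$. Thus $\|\sigma-(W_X)^2\|_1\le2\|W-W_X\|_2$. The matrix $(W_X)^2$ is block diagonal with respect to $X$, and hence
\[
\|\sigma-\sigma_X\|_1\le\|\sigma-(W_X)^2\|_1+\big\|\big((W_X)^2-\sigma\big)_X\big\|_1\le4\|W-W_X\|_2 .
\]
Since $Z_s$ is a function of $X$, we have $\sigma_X=\rho_X$. Now average over $s$, and use \eqref{e:code}, \eqref{e:bit} and Cauchy--Schwarz.
\end{proof}

Lemma~\ref{lem:step} uses $2^c$ maps and shortens the strings by a factor $2^{c-O(\log c)}$. Because these two numbers nearly agree, iteration is cheap.

\begin{Thm}\label{thm:condenser}
Let $\ell$ be a sufficiently large integer and $k=\log\ell$. There are an integer $\lambda$ with $k^{2/5}\le\log\lambda\le4k^{2/5}$ and maps $\psi_q:\{0,1\}^\ell\to\{0,1\}^\lambda$, $q\in\mathcal Q$, with
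\[
\log|\mathcal Q|\le k+O(k^{4/5}\log k),
\]
such that
\[
\Ex_q\|\rho_{\psi_q(X)}-\rho_X\|_1\le1/k
\]
for every density matrix $\rho$ of deficit at most $k^4$ and every label $X$ with values in $\{0,1\}^\ell$.
\end{Thm}

\begin{proof}
Choose a prime $c$ with $k^{1/5}\le c\le2k^{1/5}$, and put $\beta=48+90\log c$. For large $k$ we have $c>45$, $\beta\le c/2$ and $c^2\le k$. Starting from length $\ell$, apply Lemma~\ref{lem:step} repeatedly until the length is below $2^{c^2}$. Then pad with zeros to length $\lambda=2^{c^2}$. If this takes $J$ rounds, let $\mathcal Q=(\{0,1\}^c)^J$, and let $\psi_q$ be the composite map.

Each round lowers the logarithm of the length by at least $c-\beta$. Before the last round, this logarithm is still at least $c^2$. Hence $(J-1)(c-\beta)\le k-c^2$, and so $J(c-\beta)\le k$. It follows that $J\le2k^{4/5}$ and
\[
\log|\mathcal Q|=Jc\le k+J\beta=k+O(k^{4/5}\log k).
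\]
In each round, fix the earlier choices and apply Lemma~\ref{lem:step} to the same matrix $\rho$ and the current label. By the triangle inequality, the total expected error is at most $8J\sqrt{k^4/k^9}$, which is at most $1/k$ for large $k$.
\end{proof}

\section{The Lower Bound}

Theorem~\ref{thm:condenser} applies only to matrices of small deficit. For this reason our graph avoids two schemes. The first has a large cost, and its only purpose is to bound the deficit. The second gives the final estimate.

\begin{proof}[Proof of Theorem~\ref{thm:hereditary}]
Let $\ell=\lceil\log m\rceil$ and $k=\log\ell$, and regard $[m]$ as a subset of $\{0,1\}^\ell$. We take $m$ large in terms of $d$. Implied constants may depend on $d$.

\medskip
\noindent\textbf{Step 1. The two schemes.}
In the first scheme, the family $(\psi_q)$ consists only of the inclusion $[m]\subseteq\{0,1\}^\ell$. The extractor comes from Theorem~\ref{thm:DPVR} with $\lambda=\ell$, $b=\lceil k^3\rceil$ and $\varepsilon_1=1/\ell$. Its parameters satisfy
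\[
\log K_1\ge k^3,\qquad \log|\Omega_1|=O(k^2\log k),\qquad\log\mu_1=O(k^3).
\]

In the second scheme, the maps $\psi_q$ and the length $\lambda$ come from Theorem~\ref{thm:condenser}. The extractor comes from Theorem~\ref{thm:DPVR} with $b=\lceil k+k^{5/6}\rceil$ and $\varepsilon_2=1/k$. Since $\log\lambda\le4k^{2/5}$, it has $\log|\mathcal S|=O(k^{4/5}\log k)$. Thus
\[
\log K_2\ge k+k^{5/6},\qquad\log|\Omega_2|\le k+O(k^{4/5}\log k),\qquad\log\mu_2=k+k^{5/6}+O(\log k).
\]
In both cases the condition $\log t\le\lambda$ holds for large $m$. As $k=\log\log m+o(1)$, we also have $\mu_2\le\varphi(m)$.

\medskip
\noindent\textbf{Step 2. The graph.}
Choose all shifts $a_\omega$ of both schemes uniformly at random. Delete a cell $(i,j)\in[m]^2$ if $h_\omega(i)=h_\omega(j)+a_\omega$ for some $\omega$ in either scheme. Each cell is deleted with probability at most
\[
\frac{|\Omega_1|}{K_1}+\frac{|\Omega_2|}{K_2}\le2^{-k^{5/6}/2}\le\frac1{\log\log m}.
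\]
Fix shifts for which at most this fraction of the cells is deleted, and let $E$ be the set of remaining cells. Then $G=([m],[m],E)$ has the required size and avoids both schemes.

For $j\in[d]$, let $\mathcal E_j(\theta)$ be the supremum of $\ex_\theta(\rho)$ over all $G$-systems of order $j$. By Lemma~\ref{lem:system}(b), $\mathcal E_1(1)=0$. For a system of order $j\ge2$, the diagonal blocks of $N\rho_{X_i}$ are the Gram matrices of its slices. So $\ex_\theta(\rho_{X_i})$ is the average of the excesses of the density matrices of these slices, weighted by their sizes. Lemma~\ref{lem:system}(b) gives
\begin{equation}\label{e:slice}
\ex_\theta(\rho_{X_i})\le\mathcal E_{j-1}(\theta)\qquad(i\in[j]).
\end{equation}

\noindent\textbf{Step 3. Every system has small deficit.}
Apply Theorem~\ref{thm:avoid}(b) to the first scheme. By \eqref{e:slice},
\[
\mathcal E_j(\theta\mu_1^{2j-2})\le4j\big(1/\ell+\mathcal E_{j-1}(\theta)\big)\qquad(2\le j\le d).
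\]
By induction, $\mathcal E_j(\mu_1^{j(j-1)})=O(1/\ell)$ for all $j\le d$.

Consider a $G$-system of order at most $d$ with $N$ vectors. Let $p_1,\ldots,p_N$ be the eigenvalues of its density matrix $\rho$, and put $\theta_1=\mu_1^{d(d-1)}$. The eigenvalues above $2\theta_1/N$ have sum at most $2\ex_{\theta_1}(\rho)=O(1/\ell)$. Since $\ln N\le d\ell$, we get
\[
\ln N-\Ent(\rho)=\sum_ip_i\ln(Np_i)\le\ln(2\theta_1)+O(1/\ell)\ln N=O(k^3).
\]
Hence $\rho$ has deficit at most $k^4$.

\medskip
\noindent\textbf{Step 4. The sharp estimate.}
By Step~3, Theorem~\ref{thm:condenser} applies to every $G$-system of order $j$, where $2\le j\le d$. Together with \eqref{e:excess} and \eqref{e:slice}, it shows that the maps of the second scheme satisfy
\begin{equation}\label{e:second}
\Ex_q\,\ex_\theta\big(\rho_{\psi_q(X_i)}\big)\le\mathcal E_{j-1}(\theta)+1/k\qquad(i\in[j]).
\end{equation}
Theorem~\ref{thm:avoid}(b) now gives
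\[
\mathcal E_j(\theta\mu_2^{2j-2})\le4j\big(2/k+\mathcal E_{j-1}(\theta)\big).
\]
Put $\theta_2=\mu_2^{(d-1)(d-2)}$. By induction, $\mathcal E_{d-1}(\theta_2)=O(1/k)$. For $d=2$ this is just $\mathcal E_1(1)=0$.

Finally, let $P$ be a diagonal form with nonempty support $H\subseteq E^{(d)}$, and let $r=\sos(P)$. Lemma~\ref{lem:system}(a) gives a $G$-system of $|H|$ vectors in $\R^r$. By \eqref{e:second}, it satisfies the hypothesis of Theorem~\ref{thm:avoid} for the second scheme with $\theta=\theta_2$ and $\gamma=O(1/k)$. For large $m$ we have $2d(\varepsilon_2+\gamma)\le1$. Therefore
\[
r>\frac{|H|}{\theta_2\,\mu_2^{d-1}}=\frac{|H|}{\mu_2^{(d-1)^2}}\ge\frac{|H|}{\varphi(m)^{(d-1)^2}} . \qedhere
\]
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:main} and \ref{thm:hyper}]
The upper bounds were proved in Section~3.

For Theorem~\ref{thm:main}, the form $y_1^2(x_1^2+\cdots+x_m^2)$ has SOS rank $m$. Next, take the graph of Theorem~\ref{thm:hereditary} with $d=2$, and keep its $n$ columns of largest degree. They carry at least $mn/2$ edges. The simple form of this subgraph has SOS rank at least $mn/(2\varphi(m))$.

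For Theorem~\ref{thm:hyper}, take the simple form with support $E^{(d)}$. A union bound over the pairs $i<j$ gives
\[
|E^{(d)}|\ge\Big(1-\binom d2\frac1{\log\log m}\Big)m^d\ge\frac{m^d}2
\]
for large $m$, and Theorem~\ref{thm:hereditary} applies.
\end{proof}

\noindent\textbf{Remark.} For the complete graph, determining $\sos(P_G)$ is Hurwitz's composition problem \cite{Sh00}. If complex coefficients are allowed, $O(n^{1.62})$ squares suffice in the $n\times n$ case \cite{Hr24}. Theorem~\ref{thm:hereditary} shows that over the reals, deleting a vanishing fraction of the terms of $(\sum_ix_i^2)(\sum_jy_j^2)$ can leave a form that needs $n^2/(\log n)^{1+o(1)}$ squares. The proof depends on the missing cells and gives no bound for the complete graph itself.

\section{Conclusion and Open Problems}

We have determined the maximum SOS rank of simple biquadratic forms up to a factor $(\log m)^{o(1)}$, for every shape $m\ge n$. It is $\Theta(m)$ for $n\le\log m$, and it is $mn/(\log m)^{1+o(1)}$ for $n\ge\log m$. Table~\ref{tab:summary} places this result among the known orders of growth.

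\begin{table}[htbp]
\centering
\caption{Maximum SOS rank in four classes of $n\times n$ biquadratic forms.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Class & Parameter & Growth & Reference\\
\midrule
$C_4$-free graphs & $z(n,n)$ & $\Theta(n^{3/2})$ & \cite{CQX26,KST54}\\
All graphs & $\SSR(n,n)$ & $n^2/(\log n)^{1+o(1)}$ & Theorem~\ref{thm:main}\\
Augmented graphs without generalized $C_4$ & $z_A(n,n)$ & $(1/3+o(1))n^2$ & \cite{Le26a,QCX26}\\
All SOS forms & $\BSR(n,n)$ & $\Theta(n^2)$ & \cite{BDZ26}\\
\bottomrule
\end{tabular}
\end{table}

In particular, $\SSR(n,n)/z(n,n)=n^{1/2-o(1)}$, whereas $z_A(n,n)/\SSR(n,n)$ and $\BSR(n,n)/\SSR(n,n)$ are both $(\log n)^{1+o(1)}$. The following questions remain open.

\begin{enumerate}
\item \textbf{The exact order.} Is $\SSR(n,n)=\Theta(n^2/\log n)$? Does a random graph of density $1/2$ attain this order? Our proof needs the special structure of the missing cells and does not apply to random graphs.

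\item \textbf{Weights.} Theorem~\ref{thm:hereditary} holds for diagonal forms, but Theorem~\ref{thm:upper} uses equal coefficients. Can an $n\times n$ diagonal form have SOS rank $\Omega(n^2)$?

\item \textbf{Hypergraphs.} For $d\ge3$, Theorem~\ref{thm:hyper} places the exponent of $\log m$ between $1$ and $(d-1)^2$. What is its value?

\item \textbf{Small dimensions.} The main lower bound needs very large $m$. What is the smallest pair $(m,n)$ with $\SSR(m,n)>z(m,n)$?
\end{enumerate}

\end{document}
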